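\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath, amssymb, amsthm, algorithm, algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\dist}{\mathrm{dist}}

\title{Tree Search With Predictions by Plain Bisection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dinitz and Dong showed that a target hidden in a tree of pathwidth $k$ can be found with $O(k\log d)$ direction queries, where $d$ is its unknown distance from a predicted vertex. Their algorithm decomposes the tree recursively into spines and runs an exponential search on each spine it visits, carrying a start vertex from one to the next. We give a simpler proof that uses no spine decomposition, no exponential search subroutine and no start vertices. Ordinary bisection, applied to at most $k+1$ paths, rules out an entire ball around the prediction or finds the target. Repeatedly squaring the radius then finds the target with fewer than $4(k+1)\log_2(2d+2)$ queries. The proof uses nothing about pathwidth beyond its definition.
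\end{abstract}

\section{Introduction}

An algorithm with predictions receives a guess about its input, and its cost should depend on how wrong the guess is. The standard first example is search in a sorted array \citep{MV21}: if the key lies $d$ positions from the guess, the exponential search of \citet{BY76} finds it with $O(\log d)$ comparisons. \citet{DD26a} extended this example from paths to trees.

\begin{definition}[Search on Trees]
The input is a tree $T=(V,E)$ and a prediction $s\in V$. A target $t\in V$ is hidden. A query at a vertex $v$ reports either that $v=t$ or which neighbor of $v$ is closer to $t$. The search ends when $t$ is queried, and its cost is the number of queries.
\end{definition}

Write $d=\dist(s,t)$. The main theorem of Dinitz and Dong is that $O(k\log d)$ queries suffice on trees of pathwidth $k$. They also show that no algorithm achieves $o(k\log d)$ on all instances. In their upper bound, each one-dimensional search has to start close to what it is looking for, so the prediction must be tracked through the whole decomposition. Is this tracking necessary?

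\subsection{Our Results}

We show that it is not, by giving a short proof of the main theorem in the following explicit form. All logarithms are to base $2$.

\begin{theorem}\label{thm:main}
On every tree of pathwidth $k$, and for every prediction $s$ and target $t$, the deterministic Algorithm~\ref{alg:main} finds $t$ with fewer than $4(k+1)\log(2d+2)$ queries, where $d=\dist(s,t)$.
\end{theorem}

If $d\ge 2$, then $k\ge 1$ and $2d+2\le d^3$, so the bound is at most $24k\log d$. In the degenerate cases $d=0$ and $d=1$, the algorithm makes one and two queries respectively. It is not told $d$, and the degrees in $T$ are unrestricted.

The idea is to count the vertices that have been ruled out, instead of following the route from $s$ to $t$. A ball of radius $r$ around $s$ can be arbitrarily large, but its paths have at most $2r+1$ vertices. Bisection therefore rules out any one of these paths with $O(\log r)$ queries, wherever the target is. We choose the path so that it takes a vertex from every bag that still holds a candidate from the ball. Bags have at most $k+1$ vertices, so $k+1$ paths exhaust the ball.

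\paragraph{What is simpler.}
We keep the plan of \citet{DD26a} of searching a sequence of paths, each of which lowers the width. We remove three parts of their argument.
\begin{enumerate}
\item \emph{The recursive spine decomposition.} They build it from the main paths of \citet{Sud04} and follow the pathwidth of the current component. We count candidates in the bags of one fixed path decomposition.
\item \emph{The reduction to exponential search.} They project the start vertex and the target onto each spine, check that the tree oracle acts as a path oracle for the projected target, and compare the projected distance with the true one. We only need that a query at the middle of a path rules out at least half of it.
\item \emph{The distance invariant.} They need the start vertex never to move away from the target. This step is delicate: for their algorithm as printed it can fail, and a small repair is needed (Appendix~\ref{app:start}). We have no start vertex to maintain.
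\end{enumerate}
In exchange we sum one geometric series. The distance $d$ appears only in that last step.

\paragraph{Robustness and Running Time.}
As in \citet{DD26a}, interleaving with centroid search caps the cost at $O(\log|V|)$. An optimal path decomposition of a tree can be computed in polynomial time \citep{EST94,Kin92}, and the rest of our algorithm is plainly polynomial. The query bound depends on neither remark.

\subsection{Related Work}

\paragraph{Algorithms with Predictions.}
The closest work is \citet{DD26a}, to whom the $O(k\log d)$ bound is due. Their sequel on distributional predictions \citep{DD26b} uses that bound as a black box. Squaring a guess for an unknown parameter is a standard device, familiar from the convex hull algorithm of \citet{Chan96}. \citet{DILMNV24} use it for arrays with distributional predictions, and \citet{DD26b} similarly double a query budget.

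\paragraph{Search in trees and pathwidth.}
Without a prediction, the optimal worst-case search cost in a tree is its vertex ranking number, or treedepth \citep{OP06}. \citet{HJMPUW24} prove that every graph with pathwidth less than $a$ and no path on $2^b$ vertices has treedepth at most $10ab$. That theorem, combined with radius squaring, would also give $O(k\log d)$, but its proof needs linked path decompositions and a much longer analysis. Our two lemmas amount to the easy tree case of their inequality, which we prove directly and do not claim as new.

The fact that a path from the first bag to the last meets every bag is folklore, and it is the usual reason why spines exist; see \citet[Lemma~5]{Wood26}. \citet{CCKM26} use it to bound treedepth, and \citet[Lemma~2]{HM26} use it together with balls around a vertex. Our contribution is to apply it to the remaining candidates in a ball, which makes the three steps above unnecessary.

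\section{Preliminaries and Notation}

We identify a path with its vertex set. A \emph{subtree} of $T$ is a set of vertices that contains the path between any two of its members. An intersection of subtrees is a subtree, and so is each component of $T-v$. For an integer $b\ge1$, define the ball
\[
S_b=\{v\in V:\dist(s,v)<2^{b-1}\}.
\]
The path between $x,y\in S_b$ lies in the union of the paths from $s$ to $x$ and from $s$ to $y$. Hence $S_b$ is a subtree, and each path in it has fewer than $2^b$ vertices.

\begin{definition}[Pathwidth; \citealp{RS83}]
A \emph{path decomposition} of $T$ is a sequence of subsets of $V$, called \emph{bags}, such that the two ends of each edge share a bag, and the bags containing any given vertex form a nonempty interval of the sequence. The \emph{pathwidth} of $T$ is the least $k$ for which there is such a sequence with at most $k+1$ vertices in each bag.
\end{definition}

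\section{Main Algorithm and Analysis}

\subsection{The Algorithm}

Fix a path decomposition with bags of size at most $k+1$. The algorithm keeps the set $L$ of \emph{live} vertices, those consistent with all answers so far. A \emph{round} bisects one path until none of its vertices is live. \emph{Stage} $b$ repeats rounds until no vertex of $S_b$ is live. Ties are broken by any fixed rule.

\begin{algorithm}[ht]
\caption{Bisection in Growing Balls}\label{alg:main}
\begin{algorithmic}[1]
\State $L\gets V$
\For{$b=1,2,4,8,\dots$} \Comment{stage $b$}
  \While{$L\cap S_b\neq\emptyset$} \Comment{one round}
    \State Let $B$ and $B'$ be the first and last bags that meet $L\cap S_b$
    \State Let $P$ be a path from a vertex of $B\cap L\cap S_b$ to a vertex of $B'\cap L\cap S_b$
    \While{$L\cap P\neq\emptyset$}
      \State Query a middle vertex $v$ of the path $L\cap P$; if $v$ is the target, \Return $v$
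      \State $L\gets L\cap C$, where $C$ is the component of $T-v$ containing the answer
    \EndWhile
  \EndWhile
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}

\subsubsection{Correctness}

Each component $C$ is a subtree containing $t$, so \emph{$L$ is always a subtree containing $t$}. In particular, $L\cap P$ is a path whenever it is nonempty. The algorithm returns only when it has queried $t$, so it remains to count queries.

\subsubsection{Query Complexity}

\begin{lemma}\label{lem:round}
Each round of stage $b$ makes at most $b$ queries.
\end{lemma}

\begin{proof}
Since $P\subseteq S_b$, we have $|P|<2^b$. The two sides of the middle vertex $v$ of $L\cap P$ lie in different components of $T-v$. So an unsuccessful query removes $v$ and leaves at most one side live, which at least halves $|L\cap P|$. After $b$ such queries, $L\cap P$ is empty.
\end{proof}

\begin{lemma}\label{lem:stage}
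Each stage has at most $k+1$ rounds.
\end{lemma}

\begin{proof}
At the start of a round of stage $b$ we have $P\subseteq L\cap S_b$, because $L\cap S_b$ is a subtree. Consecutive vertices of $P$ share a bag, so the bags meeting $P$ form an interval. This interval includes $B$ and $B'$, and hence every bag that meets $L\cap S_b$. A completed round removes all of $P$ from $L$, so each of these bags loses a vertex of $L\cap S_b$. After $k+1$ completed rounds no bag meets $L\cap S_b$. Every vertex is in some bag, so $L\cap S_b$ is then empty.
\end{proof}

\subsubsection{Proof of the Main Upper Bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemmas~\ref{lem:round} and~\ref{lem:stage}, stage $b$ makes at most $(k+1)b$ queries. Let $b^*$ be the first of $1,2,4,\dots$ that is at least $\log(2d+2)$. Then $b^*<2\log(2d+2)$ and $t\in S_{b^*}$. Since $t$ is always live, $L\cap S_{b^*}$ never becomes empty, so the algorithm returns $t$ in stage $b^*$ or earlier. The total number of queries is at most
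\[
(k+1)(1+2+4+\dots+b^*)<2(k+1)b^*<4(k+1)\log(2d+2).\qedhere
\]
\end{proof}

{\small
\begin{thebibliography}{99}

\bibitem[Bentley and Yao(1976)]{BY76}
J.~L. Bentley and A.~C.-C. Yao. An almost optimal algorithm for unbounded searching. \emph{Information Processing Letters}, 5(3):82--87, 1976.

\bibitem[Chan(1996)]{Chan96}
T.~M. Chan. Optimal output-sensitive convex hull algorithms in two and three dimensions. \emph{Discrete \& Computational Geometry}, 16:361--368, 1996.

\bibitem[Chudnovsky et~al.(2026)]{CCKM26}
M.~Chudnovsky, J.~Codsi, M.~Krnc, and M.~Milani\v{c}. Excluding paths and bicliques. arXiv:2607.13995, 2026.

\bibitem[Dinitz and Dong(2026a)]{DD26a}
M.~Dinitz and B.~Dong. Tree search with predictions. arXiv:2605.27490, 2026.

\bibitem[Dinitz and Dong(2026b)]{DD26b}
M.~Dinitz and B.~Dong. Tree search with distributional predictions. arXiv:2609.32260, 2026.

\bibitem[Dinitz et~al.(2024)]{DILMNV24}
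M.~Dinitz, S.~Im, T.~Lavastida, B.~Moseley, A.~Niaparast, and S.~Vassilvitskii. Binary search with distributional predictions. In \emph{NeurIPS}, 2024.

\bibitem[Ellis et~al.(1994)]{EST94}
J.~A. Ellis, I.~H. Sudborough, and J.~S. Turner. The vertex separation and search number of a graph. \emph{Information and Computation}, 113(1):50--79, 1994.

\bibitem[Hatzel et~al.(2024)]{HJMPUW24}
M.~Hatzel, G.~Joret, P.~Micek, M.~Pilipczuk, T.~Ueckerdt, and B.~Walczak. Tight bound on treedepth in terms of pathwidth and longest path. \emph{Combinatorica}, 44(2):417--427, 2024.

\bibitem[Hodor and Micek(2026)]{HM26}
J.~Hodor and P.~Micek. Row pathwidth of complete binary trees. arXiv:2608.09495, 2026.

\bibitem[Kinnersley(1992)]{Kin92}
N.~G. Kinnersley. The vertex separation number of a graph equals its path-width. \emph{Information Processing Letters}, 42(6):345--350, 1992.

\bibitem[Mitzenmacher and Vassilvitskii(2021)]{MV21}
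M.~Mitzenmacher and S.~Vassilvitskii. Algorithms with predictions. In \emph{Beyond the Worst-Case Analysis of Algorithms}. Cambridge University Press, 2021.

\bibitem[Onak and Parys(2006)]{OP06}
K.~Onak and P.~Parys. Generalization of binary search: Searching in trees and forest-like partial orders. In \emph{FOCS}, 2006.

\bibitem[Robertson and Seymour(1983)]{RS83}
N.~Robertson and P.~D. Seymour. Graph minors. I. Excluding a forest. \emph{Journal of Combinatorial Theory, Series B}, 35(1):39--61, 1983.

\bibitem[Suderman(2004)]{Sud04}
M.~Suderman. Pathwidth and layered drawings of trees. \emph{International Journal of Computational Geometry \& Applications}, 14(3):203--225, 2004.

\bibitem[Wood(2026)]{Wood26}
D.~R. Wood. Tree-partitions of graphs with given pathwidth. arXiv:2605.27780, 2026.

\end{thebibliography}
}

\appendix

\section{The Start Vertex in Spine Search}\label{app:start}

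This appendix justifies a remark in the introduction and is not used in our proof. When the oracle points off the current spine to a vertex $y$, Algorithm~1 of \citet{DD26a} makes $y$ the new start vertex. The analysis takes $y$ to lie on the path from the old start vertex to $t$. This can fail when the old start vertex and $t$ lie in the same component off the spine.

For example, attach three paths of $m\ge4$ vertices each, by their endpoints, to a center $c$. This tree has pathwidth $2$. Let the first spine consist of $c$ and two of the legs. Let the second spine be the remaining leg $y_1,\dots,y_m$, with $y_1$ adjacent to $c$. Take $s=y_m$ and $t=y_{m-2}$, so that $d=2$. The first phase queries $c$ and moves the start vertex to $y_1$. Exponential search from $y_1$ then takes $\Theta(\log m)$ queries, although $k\log d=2$.

The repair is to keep the old start vertex whenever it lies in the new component. In every other case its path to $t$ does enter that component at $y$, and their analysis applies. The statement of their theorem is therefore unaffected.

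\end{document}
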